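# Minimax Estimation of the Graph–Sequence Alignment Residual under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The FROGS distillability criterion chooses between fusing and distilling a graph recommender and a sequential one. It relies on the *alignment residual*: the smallest mean Euclidean distance, over orthogonal maps, between $N$ pairs of $d$-dimensional embeddings. Its stated estimation error at noise level $\sigma$ is of order $\sigma\sqrt{d+\log N}$. We determine how far this can be improved when $N\ge 2d$ is large and the noise is independent, isotropic and Gaussian with known variances. For $d=o(\log N)$, the minimax error is $(\beta_*+o(1))\sigma/\sqrt{\log N}$, where $\beta_*=0.2801\ldots$ is Bernstein's constant. For $N\ge d^{2+\varepsilon}$, it has order $\sigma[(\log N)^{-1/2}+d^{1/4}(\log N)^{-3/4}]$. When the two encoders have comparable noise, it is $\sigma(d^{1/4}+d^{3/4}N^{-1/4})$ up to logarithmic factors throughout, so the exponent 2 cannot be lowered. If only upper bounds on the variances are known, the order $\sigma\sqrt d$ is unavoidable. These are statistical limits, and we do not claim efficient algorithms.

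## 1 Introduction

Graph encoders and sequential encoders describe the same users in different coordinates. A system that uses both can merge their embeddings, or it can train one model on the predictions of the other. It is useful to know which is better before paying for either.

FROGS (Anonymous, 2027) proposes a criterion for this choice. Its error bound for fusion grows with an alignment residual $\Delta$, and its bound for distillation grows with a propagation bias $b$. Both are averages of *unsquared* norms of population vectors, and both must be estimated from noisy embeddings. Lemma 6 of that paper states that a plug-in estimate of $\Delta$ is accurate to about the length of one noise vector. This guarantee does not improve with more users.

Two difficulties stand in the way of a better one. The norm is not smooth at zero, so averaging over users leaves a bias. The orthogonal map also has about $d^2/2$ parameters, and can fit the noise of one encoder to the noise of the other.

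**Our contributions.** We measure the cost of both difficulties under independent Gaussian noise of known variances. For $N\ge d^{2+\varepsilon}$ we prove matching upper and lower bounds, and for $d=o(\log N)$ we find the exact constant. For comparable noise levels, we show that the unknown map dominates the error below $N=d^2$, and we determine its cost up to logarithms. We deduce a sharp margin for screening, and the worst-case rate for $b$ on graphs without very large hubs. We also obtain the minimax rate for the average norm of Gaussian mean vectors in every dimension. To our knowledge, this rate is new for growing $d$, and the constant for unrestricted means is new even for $d=1$.

## 2 Related Work

**Procrustes Alignment.** Amir et al. (2022) study approximation algorithms for the unsquared objective on given point sets. Arias-Castro et al. (2020) prove perturbation bounds for the squared objective, and Pospisil et al. (2024) study its estimation from limited samples. The squared objective reduces to a nuclear norm. The unsquared one also depends on how the residual is divided among users.

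**Estimation of Nonsmooth Functionals.** Lepski et al. (1999) paired approximation-based estimators with moment-matching priors, and we follow this scheme. The closest result is that of Cai & Low (2011) on $N^{-1}\sum_i|\theta_i|$ for scalar Gaussian means. They find the exact asymptotic risk for bounded means, in terms of $\beta_*$. For unrestricted means they find the order $(\log N)^{-1/2}$, with a gap in the constant. At the other extreme, the norm of a single $d$-dimensional mean has minimax error of order $d^{1/4}$ (Collier et al., 2017). One of our estimators removes bias by adding imaginary noise, a device due to Stefanski (1989).

**Estimation of Spectral Functionals.** Thépaut & Verzelen (2024) estimate Schatten norms of a noisy matrix and prove lower bounds by matching spectral moments. Our lower bound for the unknown map adapts this strategy to the correlations between two noisy matrices.

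## 3 Debiased Procrustes Residual

### 3.1 Observation Model

User $i\in\{1,\dots,N\}$ has a population sequential embedding $u_i\in\mathbb R^d$ and a population graph embedding $g_i\in\mathbb R^d$. We observe
$$\hat u_i=u_i+\sigma_S\xi_i,\qquad \hat g_i=g_i+\sigma_G\zeta_i, \tag{1}$$
where all $\xi_i,\zeta_i$ are independent $\mathcal N(0,I_d)$ vectors. This is the Gaussian case of the FROGS noise model. Let $\sigma^2=\sigma_S^2+\sigma_G^2$. The target is
$$\Delta=\Delta(u,g)=\min_{Q\in O(d)}\frac1N\sum_{i=1}^N\|u_i-Qg_i\|. \tag{2}$$

### 3.2 Plug-in Estimation

FROGS fits $Q$ by least squares and then averages unsquared distances. This need not recover (2), even without noise. Take $d=1$, one pair $(u_i,g_i)=(3,3)$ and four pairs $(1,-1)$. Least squares selects $Q=1$ and reports $8/5$, whereas $\Delta=6/5$.

Fitting the unsquared objective repairs the guarantee. By the triangle inequality,
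$$\mathbb E|\Delta(\hat u,\hat g)-\Delta(u,g)|\le(\sigma_S+\sigma_G)\sqrt d. \tag{3}$$
This is the bound we improve.

### 3.3 Correctors and Final Estimator

Rescale so that $\sigma=1$, and let $Z\sim\mathcal N(0,I_d)$. An *$(a,\ell)$-corrector* is an $\ell$-Lipschitz function $F:\mathbb R^d\to\mathbb R$ such that
$$\big|\mathbb EF(\theta+Z)-\|\theta\|\big|\le a\quad\text{for all }\theta\in\mathbb R^d .$$
Lemma 3 constructs three correctors. Let $\chi(z)$ equal 1 for $\|z\|\le N^5$, equal 0 for $\|z\|\ge2N^5$, and be linear in $\|z\|$ in between. Our estimator is
$$\widetilde\Delta=\min_{Q\in O(d)}\frac1N\sum_{i=1}^N\widetilde F(\hat u_i-Q\hat g_i),\qquad \widetilde F=\chi F+(1-\chi)\|\cdot\|. \tag{4}$$
The cutoff lets us dispense with any bound on the embeddings.

## 4 Theoretical Analysis

**Notation.** Let $L=\log N$, $\sigma_0=\min\{\sigma_S,\sigma_G\}$ and
$$\psi=L^{-1/2}+d^{1/4}L^{-3/4}.$$
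The minimax error is $\mathcal R=\inf_{\widehat\Delta}\sup_{u,g}\mathbb E|\widehat\Delta-\Delta|$, taken over all estimators and all embeddings. The symbols $c,C,N_0$ denote positive absolute constants.

**Assumptions.** Unless stated otherwise, the data follow (1), the levels $\sigma_S,\sigma_G>0$ are known, and $N\ge\max\{2d,N_0\}$.

**Theorem 1 (Minimax error of the alignment residual).**

*(a) For all such $N$ and $d$,*
$$c\left(\sigma\psi+\frac{\sigma_0\,d^{3/4}}{N^{1/4}(\log 2d)^{5/2}}\right)\le\mathcal R\le C\sigma\left(d^{1/4}+\frac{d^{3/4}L^{1/4}}{N^{1/4}}\right). \tag{5}$$

*(b) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $N\ge d^{2+\varepsilon}$ implies*
$$c\,\sigma\psi\le\mathcal R\le C_\varepsilon\,\sigma\psi. \tag{6}$$

*(c) If $N\to\infty$ and $d=o(\log N)$, then*
$$\mathcal R=(\beta_*+o(1))\frac{\sigma}{\sqrt{\log N}}. \tag{7}$$

**Corollary 1 (Average norm of Gaussian means).** *Let $d\ge1$ be arbitrary and $N\ge N_0$. Given independent observations from $\mathcal N(\theta_i,\sigma^2I_d)$ with known $\sigma$ and unrestricted means, the minimax error for $N^{-1}\sum_i\|\theta_i\|$ lies between $c\sigma\psi$ and $C\sigma\psi$. It equals $(\beta_*+o(1))\sigma/\sqrt L$ when $d=o(L)$. Both statements also hold for root mean squared error.*

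**Corollary 2 (Sharp screening margin).** *Let $N\to\infty$ with $d=o(L)$. Fix $\varepsilon\in(0,1)$ and set $\gamma_*=\beta_*\sigma/\sqrt L$. For every threshold $t$, some rule decides whether $\Delta>t$ with error probability $o(1)$, uniformly over $|\Delta-t|\ge(1+\varepsilon)\gamma_*$. For some thresholds $t=t_N$, the two worst-case error probabilities of any rule over $|\Delta-t|\ge(1-\varepsilon)\gamma_*$ sum to at least $1-o(1)$.*

**Corollary 3 (Propagation bias).** *Let $W$ be a fixed, known, row-stochastic matrix with column sums at most $\sqrt N$. Then $b=N^{-1}\sum_i\|(Wu)_i-u_i\|$ can be estimated from $\hat u$ with mean absolute error at most $C\sigma_S\psi$. For every integer $1\le\kappa\le N/2$, there is such a $W$, with each row uniform on $\kappa$ users, for which the minimax error is at least $c\sigma_S\psi$.*

**Proposition 1 (Unknown variances).** *Suppose each noise coordinate is an independent centered Gaussian whose variance is known only to be at most $\sigma_S^2$ or $\sigma_G^2$, respectively. Then the minimax error for $\Delta$ has order $\sigma\sqrt d$.*

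For comparable noise levels, Theorem 1 describes three regimes. While $d=o(\log N)$, neither the dimension nor the unknown map affects the leading constant. For $\log N\le d\le N^{1/(2+\varepsilon)}$, the error grows like $d^{1/4}$, but by Corollary 1 the map costs at most a constant factor. For $N\le d^{2-\varepsilon}$, the map costs a power of $d$.

Once its other inputs are fixed, the FROGS comparison of distillation with fusion is a threshold test on $\Delta$. Corollary 2 gives the resolution of such a test. In fixed dimension, halving the margin asymptotically requires raising the number of users to the fourth power. Proposition 1 shows that the sub-Gaussian variance proxies assumed by FROGS cannot support a better order than (3).

## 5 Conclusions

Under known Gaussian noise and with many users, the alignment residual can be estimated well below the length of one noise vector. Beyond $N=d^{2+\varepsilon}$, further users help only logarithmically.

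Several limitations remain. First, we give no polynomial-time method for the minimization in (4). Second, outside the range of (6), our bounds differ by logarithmic factors and by the ratio $\sigma/\sigma_0$. Third, we do not know the exact constant when $d$ is of order $\log N$ or larger. Finally, the lower bounds are worst-case, and some use $d$ users with very long embeddings. We report no experiments.

## A Proofs for Theoretical Analysis

Constants may change between lines. Unmarked matrix norms are operator norms. We take $\sigma=1$ unless stated otherwise.

### A.1 Standard Facts

**(F1) Gaussian concentration.** An $\ell$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2\ell^2/2}$. Its variance is at most $\ell^2$. The largest absolute deviation among $H$ such functions has mean at most $\ell\sqrt{2\log 2H}$.

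**(F2) Bernstein's constant** (Bernstein, 1914; see Lubinsky, 2007). Let $E_K$ be the best uniform error in approximating $|s|$ on $[-1,1]$ by polynomials of degree at most $K$. Then $KE_K\to\beta_*$. There is also an even entire function $G$ of exponential type at most 1, real on $\mathbb R$, with $\sup_{s\in\mathbb R}|G(s)-|s||=\beta_*$.

**(F3) Moment matching** (Cai & Low, 2011, Lemma 1). For even $K$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $K$ and $\int|s|\,d(\nu_1-\nu_0)=2E_K$.

**(F4) Approximation** (DeVore & Lorentz, 1993). An $\ell$-Lipschitz, $2\pi$-periodic function is within $C\ell/K$ of a trigonometric polynomial of degree $K$. Next, consider the ellipse with foci $\pm1$ and semi-minor axis $\sinh v$. An entire function bounded by $B$ on this ellipse is within $2Be^{-vK}/(e^v-1)$ of a degree-$K$ polynomial on $[-1,1]$. A degree-$K$ polynomial bounded by 1 on $[-1,1]$ is bounded by $e^{vK}$ on the ellipse.

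**(F5) Spherical moments.** The inner product $U$ of two independent uniform unit vectors in $\mathbb R^d$ satisfies $\mathbb EU^{2k}\le(2k-1)!!/d^k$. Hence $\mathbb Ee^{dU^2/4}\le\sqrt2$.

**(F6) Two priors.** Suppose two priors give data laws at total variation distance at most $v$. Suppose that under prior $h\in\{0,1\}$ the target is within $e$ of $m_h$ with probability at least $1-p$. Then the minimax error is at least $(|m_1-m_0|/2-e)(1-v-2p)$, provided both factors are positive. To see this, couple the experiments so that the data agree with probability at least $1-v$, and add the two errors.

### A.2 Preliminary Lemmas

Write $\theta_i(Q)=u_i-Qg_i$.

**Lemma 1 (A net for unbounded embeddings).** *For any $u,g$ there is a set $\mathcal Q\subset O(d)$ with $\log|\mathcal Q|\le Cd^2L$ and the following property. Every $Q\in O(d)$ has a $Q'\in\mathcal Q$ with $\|Q-Q'\|\le N^{-10}$ such that, for each $i$, either*

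1. *$\|\theta_i(Q)-\theta_i(Q')\|\le N^{-10}$, or*
2. *both vectors have norm at least $N^{10}$, and their unit directions differ by at most $N^{-10}$.*

*Proof.* Let $\eta=N^{-50}$ and $w_i=(1,\theta_i(Q))\in\mathbb R^{d+1}$. Consider the affine functions $w_{ij}-tw_{ik}$ and $Q_{jk}-t$ of $Q$, for all indices and all $t\in\eta\mathbb Z\cap[-1,1]$. There are $H\le N^C$ of them, and they have at most $(2H+1)^{d^2}$ sign patterns. Choose one orthogonal matrix from each pattern that contains one.

Two matrices with the same pattern differ by at most $\eta$ in each entry. The pattern also determines a largest coordinate of $w_i$ in modulus, its sign, and every ratio to it within $\eta$. Thus $v=w_i/\|w_i\|_\infty$ and its counterpart $v'$ differ by at most $\eta$ in each coordinate.

If one of the initial coordinates $v_0,v'_0$ is at least $N^{-10}$, then
$$\|\theta_i(Q)-\theta_i(Q')\|_\infty\le 2\eta/(v_0v_0')\le4N^{-30},$$
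which gives case 1. Otherwise both norms exceed $N^{10}$, and the directions differ by at most $2\eta\sqrt d$. □

**Lemma 2 (From a corrector to an estimator).** *Let $F$ be an $(a,\ell)$-corrector with $a\le N$ and $1\le\ell\le N$. Then (4) satisfies $|\widetilde\Delta-\Delta|\le a+\Xi$, where $\Xi\ge0$ and $\mathbb E\Xi\le C\ell d\sqrt{L/N}$.*

*Proof.* The function $f=F-\|\cdot\|$ satisfies $|f|\le\ell\sqrt d+a\le2N^2$. Hence $\widetilde F$ is $2\ell$-Lipschitz. Its bias at $\theta$ equals
$$\chi(\theta)\big(\mathbb EF(\theta+Z)-\|\theta\|\big)+(1-\chi(\theta))\big(\mathbb E\|\theta+Z\|-\|\theta\|\big)+\mathbb E\big[(\chi(\theta+Z)-\chi(\theta))f(\theta+Z)\big].$$
For $\theta\ne0$ we have
$$0\le\|\theta+z\|-\|\theta\|-\langle\theta/\|\theta\|,z\rangle\le\|z\|^2/(2\|\theta\|). \tag{8}$$
The absolute bias is therefore at most $a+dN^{-5}+2\sqrt d\,N^{-3}\le a+1/N$.

Put $Z_i(Q)=\sigma_S\xi_i-\sigma_GQ\zeta_i$ and
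$$D(Q)=\frac1N\sum_i\Big[\widetilde F\big(\theta_i(Q)+Z_i(Q)\big)-\|\theta_i(Q)\|\Big].$$
Then $|\widetilde\Delta-\Delta|\le\sup_Q|D(Q)|$. For fixed $Q$, the $Z_i(Q)$ are independent standard Gaussian vectors, and $D(Q)$ is $2\ell/\sqrt N$-Lipschitz in them. So $|\mathbb ED(Q)|\le a+1/N$, and (F1) gives
$$\mathbb E\max_{Q\in\mathcal Q}|D(Q)-\mathbb ED(Q)|\le C\ell d\sqrt{L/N}.$$

It remains to compare $Q$ with $Q'$. Let $V=\max_i(\|\xi_i\|+\|\zeta_i\|)$, so that $\mathbb EV^2\le4Nd$. In case 1 of Lemma 1, summand $i$ changes by at most $3\ell N^{-10}(1+V)$. In case 2, the term $\chi f$ vanishes unless $V>N^9$, so its modulus is at most $N^{-10}V^2$. By (8), the rest of the summand changes by at most $CN^{-10}(V+V^2)$. Thus $|D(Q)-D(Q')|\le CN^{-9}(1+V^2)$ for all $Q$, and this bound has mean $O(1/N)$. □

**Lemma 3 (Three correctors).** *In every dimension, there are $(a,\ell)$-correctors with the following parameters.*

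*(i) For $\rho>0$: $a=\rho+Cd^{1/4}$ and $\ell=1+\sqrt d/\rho$.*

*(ii) For integers $K\ge1$: $a=C(K^{-1/2}+d^{1/4}K^{-3/4})$ and $\ell=e^{CK}d^{1/4}$.*

*(iii) For $\omega\ge1$: $a=\beta_*/\omega$ and $\ell=\exp(\omega^2/2+C\omega\sqrt d)$.*

*Proof.* Write $R=\|\theta+Z\|^2$ and $t=\|\theta\|^2$. The variable $R$ is noncentral chi-squared, with mean $d+t$ and variance $2d+4t$. It is stochastically increasing in $t$.

**(i)** Let $F_\rho(z)=\sqrt{\max\{\|z\|^2-d,\rho^2\}}$. Differentiation gives the Lipschitz bound. Splitting $Z$ along $\theta$ and its orthogonal complement gives
$$R-d=(\sqrt t+Z_1)^2+(\|Z_\perp\|^2-d).$$
Hence $|F_\rho(\theta+Z)-\sqrt t|\le\rho+|Z_1|+\big|\|Z_\perp\|^2-d\big|^{1/2}$. The right side has mean at most $\rho+Cd^{1/4}$.

**(ii)** Set $T=8K+\sqrt{dK}$. It suffices to achieve bias $C\sqrt T/K$. We start from $F_\rho$ with $\rho^2=T/2$ and estimate the remainder $r(t)=\sqrt t-\mathbb EF_\rho(\theta+Z)$.

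For $t\ge T$ and all real $x$,
$$\Big|\sqrt{\max\{x,T/2\}}-\sqrt t-\frac{x-t}{2\sqrt t}\Big|\le\frac{C(x-t)^2}{t^{3/2}}.$$
This is Taylor's theorem when $x\ge t/2$. Otherwise it follows from $|x-t|\ge t/2$. Taking $x=R-d$ and using $T^2\ge dK$ and $T\ge K$ gives
$$|r(t)|\le C(d+t)t^{-3/2}\le C\sqrt T/K\qquad(t\ge T). \tag{9}$$
As a function of $R$, $F_\rho$ is $T^{-1/2}$-Lipschitz. By a monotone coupling, so is its mean as a function of $t$. Thus $|r'(t)|\le2/\sqrt t$ on $(0,T]$.

Define $\phi(\vartheta)=r(\min\{T,-T\log\cos^2\vartheta\})$. When $t=-T\log\cos^2\vartheta\le T$,
$$|dt/d\vartheta|=2T\sqrt{e^{t/T}-1}\le2\sqrt{2tT}.$$
So $\phi$ is $C\sqrt T$-Lipschitz. It is also even and $\pi$-periodic. Apply (F4) at degree $2K$ and symmetrize, which gives a polynomial in $\cos^2\vartheta$. Together with (9), this yields $P(x)=\sum_{j=0}^Kc_jx^j$ with
$$\sup_{t\ge0}|r(t)-P(e^{-t/T})|\le C\sqrt T/K. \tag{10}$$
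We have $|P|\le C\sqrt T$ on $[0,1]$. By (F4), $|P|\le C6^K\sqrt T$ on the unit circle. Cauchy's estimate then gives $\sum_j|c_j|\le e^{CK}\sqrt T$.

For $0\le j\le K$, put $\lambda=j/(T-2j)\le2K/T$ and $H_j(R)=(1+2\lambda)^{d/2}e^{-\lambda R}$. The formula $\mathbb Ee^{-\lambda R}=(1+2\lambda)^{-d/2}e^{-\lambda t/(1+2\lambda)}$ gives
$$\mathbb EH_j(R)=e^{-jt/T},\qquad \mathbb EH_j(R)^2\le(1+4\lambda^2)^{d/2}\le e^{8K}.$$
For a constant $A$, define
$$F(z)=F_\rho(z)+\sum_{j=0}^Kc_jH_j\big(\max\{\|z\|^2,d-AT\}\big).$$
The chi-squared lower tail (Laurent & Massart, 2000) gives $\Pr(R<d-AT)\le e^{-A^2T^2/(4d)}\le e^{-A^2K/4}$. By Cauchy–Schwarz, the clipping changes each $\mathbb EH_j$ by at most $e^{4K-A^2K/8}$. For a large absolute $A$, the total change is at most $\sqrt T/K$. Now (10) bounds the bias.

Where $\|z\|^2>d-AT$, the gradient of $H_j(\|z\|^2)$ has norm at most
$$2\lambda\|z\|e^{\lambda(d-\|z\|^2)}\le2\lambda\sqrt d\,e^{2AK}+2\sqrt\lambda\le e^{CK}.$$
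Here we used $\|z\|\le\sqrt d+\sqrt{(\|z\|^2-d)_+}$ and $\lambda\sqrt d\le2\sqrt K$. So $F$ has Lipschitz constant at most $1+\sqrt{2d/T}+e^{CK}\sqrt T$. The claim follows from $\sqrt d\le T\le9K\sqrt d$.

**(iii)** Take $G$ from (F2). The function $G_0(s)=\frac{2s}\pi\int_0^s\frac{\sin x}x\,dx$ has type 1, and both $G_0'$ and $G_0(s)-|s|$ are bounded on $\mathbb R$. Bernstein's derivative inequality, applied to $G-G_0$, shows that $G'$ is bounded on $\mathbb R$. The Phragmén–Lindelöf principle and $G'(0)=0$ then give
$$|G'(w)/w|\le Ce^{|\operatorname{Im}w|}/(1+|w|)\qquad(w\in\mathbb C).$$

For $z=x+iy\in\mathbb C^d$, let $r^2=\sum_kz_k^2$ and $f(z)=G(\omega r)/\omega$. This function is entire because $G$ is even. Since $\operatorname{Re}r^2=\|x\|^2-\|y\|^2$ and $|r|\le\|z\|$, we have $|\operatorname{Im}r|\le\|y\|$ and $\|z\|\le|r|+\sqrt2\|y\|$. Consequently
$$\|\nabla f(z)\|\le C(1+\omega\|y\|)e^{\omega\|y\|}\le C\omega e^{(\omega+1)\|y\|}.$$
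Let $F(x)=\mathbb Ef(x+iZ')$, where $Z'$ is an independent copy of $Z$. It is real by symmetry. By (F1), its Lipschitz constant is at most $C\omega\exp((\omega+1)\sqrt d+(\omega+1)^2/2)$, which is of the required form.

The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $\mathbb EF(\theta+Z)=f(\theta)$, which is within $\beta_*/\omega$ of $\|\theta\|$. □

**Lemma 4 (Lower bounds without alignment).** *Let $N/2\le n\le N$, and let $d\ge1$ be arbitrary. Consider estimating $n^{-1}\sum_{i\le n}\|\theta_i\|$ from independent $\mathcal N(\theta_i,I_d)$ observations. The minimax error is at least $(\beta_*-o(1))/\sqrt L$, uniformly in $d$, and at least $cd^{1/4}L^{-3/4}$. Both bounds come from priors of bounded support.*

*Proof.* In both constructions the $\theta_i$ are independent and identically distributed.

*First bound.* Fix $\eta\in(0,1/2)$ and set
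$$\omega=\frac{\sqrt{(1+\eta)L}}{1-\eta},\qquad K=2\lceil L^2\rceil,\qquad M=K/\omega.$$
Take $\nu_0,\nu_1$ of order $K$ from (F3). Under prior $h$, let $\theta=te_1$. With probability $1-\eta$, take $t=Ms$ with $s\sim\nu_h$. Otherwise take $t$ uniform on $[-2M,2M]$. The two means of $|t|$ differ by
$$2(1-\eta)ME_K=(1-\eta)(2\beta_*+o(1))/\omega. \tag{11}$$
The target has standard deviation $O(M/\sqrt N)=o(1/\omega)$.

Only the first coordinate is informative. Let $p_h$ be its density. For $|x|\le(1-\eta)\omega$, the function $s\mapsto e^{ixMs}$ is bounded by $e^{(1-\eta)K\sinh v}$ on the ellipse in (F4). Choose $v>0$ with $(1-\eta)\sinh v<v$. By moment matching, the two characteristic functions of $t$ then differ by at most $C_\eta e^{-c_\eta K}$ at these frequencies. Plancherel's theorem gives
$$\|p_1-p_0\|_2^2\le C_\eta e^{-2c_\eta K}+C\int_{(1-\eta)\omega}^\infty e^{-x^2}dx\le C_\eta N^{-1-\eta}.$$
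The shared uniform component gives $p_h\ge\eta/(16M)$ on $[-2M,2M]$. This component cancels in $p_1-p_0$, so the integral of $|p_1-p_0|$ outside that interval is at most $4e^{-M^2/2}$. Hence
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac{16M}\eta\|p_1-p_0\|_2^2+4e^{-M^2/2}=o(1/N).$$
The $n$-sample laws thus have total variation distance $o(1)$. Apply (F6) to (11), and let $\eta\downarrow0$.

*Second bound.* Set $K=\lceil4L\rceil$ and $T=\sqrt{dK}/2$. Take $\nu_0,\nu_1$ of order $2K$. Let $\theta$ be $\sqrt T s$ times an independent uniform unit vector, where $s\sim\nu_h$. The mean norms differ by $2\sqrt TE_{2K}\ge cd^{1/4}L^{-3/4}$. The fluctuations $O(\sqrt{T/N})$ of the target are negligible in comparison.

Let $\mathcal L_h$ be the likelihood ratio of one observation with respect to $\mathcal N(0,I_d)$. The likelihood ratios of fixed means $\theta,\theta'$ have inner product $e^{\langle\theta,\theta'\rangle}$. Expanding this exponential and using (F5) gives
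$$\|\mathcal L_1-\mathcal L_0\|_2^2\le\sum_{k>K}\frac{T^{2k}}{k!(2d)^k}\le\sum_{k>K}(e/8)^k\le e^{-K}.$$
The $n$-sample total variation distance is at most $Ne^{-K/2}\le1/N$. Apply (F6). □

**Lemma 5 (Fixing the map).** *Let $n=N-d$. Suppose $u_{n+k}=g_{n+k}=He_k$ for $1\le k\le d$, where $H\ge\sum_{i\le n}\|g_i\|$. Then $\Delta=N^{-1}\sum_{i\le n}\|u_i-g_i\|$.*

*Proof.* Replacing $I$ by $Q$ costs the last $d$ users at least $H\|Q-I\|$ in total. It saves the others at most $\|Q-I\|\sum_{i\le n}\|g_i\|$. □

**Lemma 6 (Cost of the unknown map).** *There is an absolute $d_0$ such that, for $d\ge d_0$,*
$$\mathcal R\ge c\,\sigma_0\,d^{3/4}N^{-1/4}(\log d)^{-5/2}.$$

*Proof.* Adding independent noise cannot help an estimator. We may therefore lower both noise levels to $\sigma_0$ and rescale them to 1. For a small constant $c_0$, set
$$K=2\lceil\log d\rceil,\qquad\eta=c_0/K,\qquad m=\lfloor\eta^3d\rfloor,\qquad\alpha^4=\frac d{128N}.$$
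Take $\nu_0,\nu_1$ of order $K$. Under prior $h$, draw the following independently for each $k\le m$:

- two independent uniform unit vectors $x_k,y_k$;
- a correlation $s_k\sim\nu_h$;
- given $s_k$, independent pairs $(\gamma_{ik},\gamma'_{ik})$, $i\le N$, of jointly Gaussian standard variables with correlation $s_k$.

Set $u_i=\alpha\sum_k\gamma_{ik}x_k$ and $g_i=\alpha\sum_k\gamma'_{ik}y_k$.

*The data laws are close.* The data are the sum of noise and $m$ independent components. Changing the components one at a time bounds the total variation distance by $m$ times its value for a single component plus noise.

Given $(x,y,s)$, that single-component model has independent rows with law $\mathcal N(0,I_{2d}+\Sigma)$. Here $\Sigma=\alpha^2VSV^\top$, the columns of $V$ are $(x,0)$ and $(0,y)$, and $S=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. Two such likelihood ratios with respect to pure noise have inner product $\det(I-\Sigma\Sigma')^{-N/2}$. Averaging over the directions gives the kernel
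$$\mathcal K(s,s')=\mathbb E\det(I_2-\alpha^4SDS'D)^{-N/2},\qquad D=\operatorname{diag}(U_1,U_2),$$
where $U_1,U_2$ are independent and as in (F5).

For complex $|s|,|s'|\le3$, the matrix $B=\alpha^4SDS'D$ has norm at most $16\alpha^4\|D\|^2\le1/2$. The expression $\exp(\frac N2\sum_{j\ge1}\operatorname{tr}B^j/j)$ continues the integrand analytically. Its modulus is at most
$$e^{2N\|B\|}\le e^{d(U_1^2+U_2^2)/4}.$$
So $|\mathcal K|\le2$ by (F5), and the coefficient of $s^js'^l$ has modulus at most $2\cdot3^{-j-l}$. Moment matching bounds the squared $L_2$ distance between the two mixed likelihood ratios by
$$\iint\mathcal K\,d(\nu_1-\nu_0)\,d(\nu_1-\nu_0)\le8\Big(\sum_{j>K}3^{-j}\Big)^2=2\cdot9^{-K}.$$
The full data laws are therefore at total variation distance at most $m3^{-K}\le1/d$.

*The residuals differ.* Each event used below has probability at least $0.99$ for large $d$. The constants $C$ do not depend on $c_0$.

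A $d\times m$ standard Gaussian matrix has all singular values in $\sqrt d\pm2\sqrt m$ with probability at least $1-2e^{-m/2}$ (Davidson & Szarek, 2001). Its column norms then lie in the same interval. Normalizing the columns shows that $[x_1\cdots x_m]$ and $[y_1\cdots y_m]$ are within $C\eta$ of matrices $X,Y$ with orthonormal columns.

Condition on all $x_k,y_k,s_k$. Write $(\gamma_i,\gamma'_i)=\Gamma^{1/2}w_i$, where the $w_i\sim\mathcal N(0,I_{2m})$ are independent and $\|\Gamma\|\le2$. By Markov's inequality, $N^{-1}\sum_i\|w_i\|\le C\sqrt m$. Thus $\Delta/\alpha$ is within $C\eta\sqrt m$ of
$$\min_Q\frac1N\sum_i\|J_Qw_i\|,\qquad J_Q=[X,-QY]\Gamma^{1/2},\qquad\|J_Q\|\le2.$$

We may replace $J_Q$ by the $2m\times2m$ matrix $(J_Q^\top J_Q)^{1/2}$. Matrices of this size with norm at most 2 have an $\eta$-net of cardinality at most $(5/\eta)^{4m^2}$. For each fixed $J$, (F1) gives $|\mathbb E\|Jw_i\|-\|J\|_F|\le2$. Applying (F1) on the net gives
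$$\sup_{\|J\|\le2}\Big|\frac1N\sum_i\|Jw_i\|-\|J\|_F\Big|\le2+C\eta\sqrt m+Cm\sqrt{\frac{\log(5/\eta)}N}\le C\eta\sqrt m,$$
where the last step uses $m/N\le\eta^3$. Moreover,
$$\min_Q\|J_Q\|_F^2=\min_Q\Big(2m-2\sum_ks_k\langle Xe_k,QYe_k\rangle\Big)=2m-2\sum_k|s_k|.$$
By Chebyshev's inequality, $m^{-1}\sum_k|s_k|$ is within $\eta^2$ of $\mu_h=\int|s|\,d\nu_h$. Hence, with probability at least $0.9$,
$$\Big|\Delta-\alpha\sqrt m\sqrt{2-2\mu_h}\Big|\le C\eta\alpha\sqrt m.$$
By (F2) and (F3), the two centers differ by at least $c\alpha\sqrt m/K$. Choose $c_0$ small and then $d_0$ large. Now (F6) gives $\mathcal R\ge c\alpha\sqrt m/K$, which is the claim. □

### A.3 Proof of Theorem 1

We first transfer Lemma 4 to the alignment problem. Let $n=N-d$, and set $u_i=\sigma_S^2\theta_i$ and $g_i=-\sigma_G^2\theta_i$ for $i\le n$. Then $\hat u_i-\hat g_i\sim\mathcal N(\theta_i,I_d)$. The complementary statistic $\sigma_G^2\hat u_i+\sigma_S^2\hat g_i$ is independent of this difference, and its law does not depend on $\theta_i$. Choose the last $d$ users as in Lemma 5, with one $H$ valid on the supports of both priors. Then $\Delta=N^{-1}\sum_{i\le n}\|\theta_i\|$, and so
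$$\mathcal R\ge\Big(1-\frac dN\Big)\max\Big\{\frac{\beta_*-o(1)}{\sqrt L},\ \frac{cd^{1/4}}{L^{3/4}}\Big\}\ge c\psi. \tag{12}$$

**Part (a): all sample sizes.** The lower bound follows from (12) and Lemma 6. For $d<d_0$, it follows from (12) alone, because $N^{-1/4}\le CL^{-1/2}$.

For the upper bound, let $\rho=d^{3/4}(L/N)^{1/4}$. If $dL>N$, then $\rho>\sqrt d$ and (3) suffices. Otherwise $\rho\le\sqrt d$, and Lemmas 2 and 3(i) give
$$\mathcal R\le\rho+Cd^{1/4}+C\frac{d^{3/2}}\rho\sqrt{L/N}\le C(\rho+d^{1/4}).$$

**Part (b): the sharp rate.** Put $\delta=\varepsilon/(4+2\varepsilon)$, so that $d/\sqrt N\le N^{-\delta}$. In Lemma 3(ii), take $K=\lfloor c\delta L\rfloor$ with $c$ small enough that $\ell\le N^{\delta/2}d^{1/4}$. Lemma 2 gives
$$\mathcal R\le C_\varepsilon\psi+Cd^{1/4}N^{-\delta/2}\sqrt L\le C_\varepsilon\psi.$$
If $K=0$, then $N$ is bounded in terms of $\varepsilon$, and (3) suffices. The lower bound is (12).

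**Part (c): the exact constant.** Fix $\eta\in(0,1)$ and use Lemma 3(iii) with $\omega^2=(1-\eta)L$. Since $d=o(L)$, we have $\ell=N^{(1-\eta)/2+o(1)}$. Lemma 2 gives
$$|\widetilde\Delta-\Delta|\le\frac{\beta_*}{\sqrt{(1-\eta)L}}+\Xi,\qquad\mathbb E\Xi\le N^{-\eta/2+o(1)}. \tag{13}$$
Let $\eta\downarrow0$ and compare with (12). □

### A.4 Proofs of Corollaries 1–3 and Proposition 1

**Corollary 1.** The lower bounds are Lemma 4 with $n=N$. By (F1), averaging an $(a,\ell)$-corrector over the observations has root mean squared error at most $a+\ell/\sqrt N$. For the rate, use Lemma 3(ii) with $K=\lfloor cL\rfloor$, where $c$ is small enough that $\ell\le N^{1/8}d^{1/4}$. For the constant, use Lemma 3(iii) as in Part (c). □

**Corollary 2.** For the first claim, compare $\widetilde\Delta$ with $t$, and apply Markov's inequality to (13) with small $\eta$. For the second, embed the first pair of priors of Lemma 4 as in Section A.3. For small $\eta$ and large $N$, the centers of $\Delta$ differ by at least $(2-\varepsilon)\gamma_*$. Its fluctuations are $o(\gamma_*)$, and the data laws are at total variation distance $o(1)$. Take $t$ to be the midpoint of the centers. □

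**Corollary 3.** Row $i$ of $(W-I)\hat u$, denoted $z_i$, is Gaussian with mean $(Wu)_i-u_i$ and covariance $s_i^2I_d$. Here $s_i=\sigma_S\|W_{i\cdot}-e_i\|\le\sqrt2\sigma_S$. Estimate $b$ by $N^{-1}\sum_is_iF(z_i/s_i)$, with the corrector used for the rate in Corollary 1. Omit rows with $s_i=0$, which vanish.

The bias is at most $C\sigma_S\psi$. The row and column sums give $\|W\|\le N^{1/4}$. By (F1), the standard deviation is at most
$$\ell\sigma_S\|W-I\|/\sqrt N\le2\sigma_Sd^{1/4}N^{-1/8}\le C\sigma_S\psi.$$

For the lower bound, set $u_i=0$ for the first $q=\lfloor N/2\rfloor$ users. Let user $i$ average the $\kappa$ users of this group whose indices are $i,\dots,i+\kappa-1$ modulo $q$. All column sums are at most 3, and $b=N^{-1}\sum_{i>q}\|u_i\|$. Apply Lemma 4. □

**Proposition 1.** The upper bound is (3). For the lower bound, take the last $d$ users as in Lemma 5, with full noise under both hypotheses. Under the first hypothesis, the other users have zero embeddings and full noise, so $\Delta=0$. Under the second, they have independent embeddings $u_i\sim\mathcal N(0,\sigma_S^2I_d)$ and $g_i\sim\mathcal N(0,\sigma_G^2I_d)$, observed without noise.

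The two data laws coincide. For large $H$, Lemma 5 and Chebyshev's inequality give $\Delta\ge c\sigma\sqrt d$ with probability at least $0.9$ under the second hypothesis. The coupling in (F6) completes the proof. □
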